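# On Pooling Published Estimates of the Minimum Clinically Important Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum clinically important difference (MCID) of an outcome is often estimated in several trials, and only the estimates are published. This paper asks how accurately the MCID can be recovered from those numbers alone. Suppose that $m$ independent trials each enroll $n$ patients from one population, and that each reports the threshold minimizing its misclassification error. The measurement has an unknown positive Lipschitz density, and the response probability has slopes bounded away from zero and infinity. We show that no monotone pooling rule, such as a mean or a median, improves on the worst-case rate $n^{-1/3}$ of a single trial, however large $m$ is. Nevertheless, for $m\le n^\gamma$ with $\gamma<2/3$, the minimax rate is exactly $n^{-1/3}m^{-1/4}$. It is attained by recovering the drift of a Brownian motion from the law of its minimizer. Finally, if each trial separately releases any $b$ bits in place of its estimate, with $bm\le n$, the worst-case error is at least of order $n^{-1/3}(bm)^{-1/4}$.

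## 1 Introduction

Hedayat, Wang and Xu (2013) defined the population-based MCID as the threshold on a diagnostic measurement that best agrees with a binary patient-reported outcome (PRO). They estimated it by minimizing the empirical misclassification error, so that a trial is summarized by one number. Published thresholds are later collected in systematic reviews (Jayadevappa et al., 2017), typically without the patient records. It is then natural to ask how much such a collection says about the ideal MCID.

The estimated MCID is the inverse of an isotonic regression at level $1/2$, and the closest earlier work concerns averages of such cube-root estimators. Averaging improves the rate at a fixed smooth distribution (Shi et al., 2018; Banerjee et al., 2019). However, Banerjee et al. (2019) showed in a regression model that this gain is a form of superefficiency and is lost in the maximal risk. Banerjee and Durot (2018) restored the full-data rate by collecting more than $(mn)^{1/3}$ binned summaries from each site. These results do not determine whether the local estimates themselves can give a uniform gain.

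In this paper, the question is answered for equally sized trials from one population, under a Lipschitz design and a bi-Lipschitz response curve. The failure of averaging is shown to extend to every monotone pooling rule, because a population with a larger MCID can produce stochastically smaller estimates. We then construct a non-monotone rule with uniform rate $n^{-1/3}m^{-1/4}$ for $m\le n^\gamma$, $\gamma<2/3$, and prove a matching lower bound. In this range, $m$ published estimates are worth the patient records of about $m^{3/4}$ trials. In the same range, no other separately prepared reports of $O(\log n)$ bits can improve the rate by more than a factor $(\log n)^{1/4}$.

The rest of the paper proceeds as follows. Section 2 formulates the problem and treats monotone rules. Section 3 develops the inversion method, and Section 4 gives its rate and the lower bounds. Section 5 discusses the limitations. The proofs are in the appendices.

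## 2 A general framework of pooling

### 2.1 Formulating the problem

Let $X\in[0,1]$ be the measurement, with density $f$, and let $Y\in\{-1,1\}$ be the PRO. Write $p(x)=P(Y=1\mid X=x)$ and $\mu=2p-1$. The ideal MCID $c^*$ is the root of $\mu$. Fix $K\ge5$, and let $\mathcal P$ be the class of distributions satisfying two assumptions.

*Assumption A.* The density $f$ is $K$-Lipschitz on $[0,1]$, and $K^{-1}\le f\le K$.

*Assumption B.* All difference quotients of $\mu$ lie in $[K^{-1},K]$, and $c^*\in[1/4,3/4]$.

A trial observes $n$ independent copies of $(X,Y)$. Up to an additive constant, the number of patients misclassified by the threshold $c$ is
$$S(c)=\sum_{i=1}^nY_i\,I(X_i<c).$$
The trial reports $\hat c$, the largest minimizer of $S$ on $[0,1]$. We observe the reports $\hat c_1,\dots,\hat c_m$ of $m$ independent trials from the same $P\in\mathcal P$. Both $f$ and $p$ are unknown. A *pooling rule* is any estimator $T(\hat c_1,\dots,\hat c_m)$ of $c^*$.

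### 2.2 Monotone pooling

A pooling rule is *monotone* if it is nondecreasing in each argument. Examples are means with fixed nonnegative weights, trimmed means and sample quantiles, with or without a fixed bias correction.

**Theorem 1.** *There is a constant $a_1>0$ such that, for all sufficiently large $n$, every $m\ge1$ and every monotone pooling rule $T$,*
$$\sup_{P\in\mathcal P}P\big(|T-c^*|\ge a_1n^{-1/3}\big)\ge\tfrac12 .$$

One trial already attains the rate $n^{-1/3}$ (Lemma 3 below). A rule with a better uniform rate must therefore sometimes lower its estimate when a report is raised. The counterexample behind Theorem 1 is given in Appendix B.

## 3 Pooling by inversion

### 3.1 The limiting model

Put $L=K^2$. Let $\Phi$ consist of the differentiable functions $\phi$ on $\mathbb R$ for which all difference quotients of $\phi'$ lie in $[L^{-1},L]$. Let $c_\phi$ be the minimizer of $\phi$. For a two-sided standard Brownian motion $W$, let $G_\phi$ be the distribution function of the minimizer of $W+\phi$. This minimizer is almost surely unique (Kim and Pollard, 1990).

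After rescaling, the reports are approximately a sample from some $G_\phi$, and the target is $c_\phi$. The first lemma describes how $G_\phi$ responds to a change of $\phi$.

**Lemma 1.** *Let $\phi_0,\phi_1\in\Phi$ with $|c_{\phi_0}|,|c_{\phi_1}|\le R$. Put $\psi=\phi_1-\phi_0$ and $D=G_{\phi_1}-G_{\phi_0}$. There is a symmetric, locally Lipschitz function $J$ such that*
$$D(x)=\iint_{s<x<t}J(s,t)\,\frac{\psi(t)-\psi(s)}{(t-s)^{3/2}}\,ds\,dt .\tag{1}$$
*With $\varrho=1+|s|+|t|$ and a constant $C$ depending only on $K$ and $R$,*
$$e^{-C\varrho^3}\le J\le Ce^{-\varrho^3/C},\qquad |\nabla J|\le C\varrho^3J\quad\text{a.e.}\tag{2}$$

Multiplying (1) by $\psi'(x)$ and integrating gives
$$\mathcal E:=\iint_{s<t}J(s,t)\,\frac{\{\psi(t)-\psi(s)\}^2}{(t-s)^{3/2}}\,ds\,dt=\int\psi'D .\tag{3}$$
Hence $G_\phi$ determines $\phi$ up to a constant. This is a continuous analogue of the inversion of choice probabilities in Hotz and Miller (1993). The proof of Lemma 1 builds on the decomposition into two one-sided problems used by Chernoff (1964) and Groeneboom (1989). Perturbations of the drift were also used by Pimentel (2014) to study the location of the extremum.

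Estimation requires a quantitative form of this identifiability.

**Lemma 2.** *In the setting of Lemma 1, let $c_{\phi_0}=0$, $c_1=c_{\phi_1}$, $0<\epsilon\le1$ and $a>0$. Put $\omega(x)=\log\{e+(|x|+|c_1|)/\epsilon\}$. Suppose that, for all $x$ and all $|x'-x|\le\epsilon$,*
$$|D(x)|\le R\epsilon^2e^{-a|x|^3},\qquad |D(x')-D(x)|\le R\epsilon^{5/2}\omega(x).\tag{4}$$
*Then $|c_1|\le C\epsilon$, where $C$ depends only on $K$, $R$ and $a$.*

Informally, (1) says that the density of the minimizer responds to half a derivative of the drift. Moving $c_\phi$ by $\epsilon$ takes a bump of width $\epsilon$ and height $\epsilon^2$. The bump moves a probability of order $\epsilon^{5/2}$, while the sampling noise on that interval is $(\epsilon/m)^{1/2}$. The two balance at $\epsilon=m^{-1/4}$.

### 3.2 Estimating MCID

For $P\in\mathcal P$, define $\phi_0\in\Phi$ by $\phi_0(0)=0$ and
$$\phi_0'(t)=f(c^*)^{1/2}\,n^{1/3}\mu(c^*+tn^{-1/3}),$$
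continued with $\phi_0''=1$ outside the rescaled unit interval. Let $G^{(n)}$ be the distribution function of $n^{1/3}(\hat c-c^*)$. A distribution function and its measure are denoted by the same symbol.

**Lemma 3.** *Let $\Delta=n^{-1/3}\log^6n$. There is a constant $C$ depending only on $K$ such that, for all sufficiently large $n$, all $P\in\mathcal P$, all $r>0$ and all intervals $I$,*
$$G^{(n)}(\{|t|>r\})\le Ce^{-r^3/C},\qquad |G^{(n)}(I)-G_{\phi_0}(I)|\le C\Delta\{\min(|I|,1)^{1/2}+\Delta\}.$$

We use a minimum distance estimator. Let $\hat G$ be the empirical distribution function of $n^{1/3}\hat c_1,\dots,n^{1/3}\hat c_m$, and put $\epsilon=m^{-1/4}$ and $D_\phi=\hat G-G_\phi$. For a small constant $a_0>0$, define
$$Q(\phi)=\sup_x\frac{|D_\phi(x)|}{\epsilon^2e^{-a_0|x-c_\phi|^3}}+\sup_{|x'-x|\le\epsilon}\frac{|D_\phi(x')-D_\phi(x)|}{\epsilon^{5/2}\log(e+|x-c_\phi|/\epsilon)} .$$
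Choose $\hat\phi\in\Phi$ with $Q(\hat\phi)\le\inf_\Phi Q+1$. The pooled MCID is
$$\tilde c=n^{-1/3}c_{\hat\phi}.$$
The design density need not be estimated. It enters $\phi_0$ only through a positive factor, which does not move the minimizer.

## 4 Asymptotic theory

**Theorem 2.** *Fix $0<\gamma<2/3$ and $\alpha>0$, and let $a_0$ be sufficiently small in terms of $K$ and $\gamma$. There are positive constants $a_2$ and $a_3$ such that, for all sufficiently large $n$ and all $1\le m\le n^\gamma$,*
$$\sup_{P\in\mathcal P}P\big(|\tilde c-c^*|>a_2\,n^{-1/3}m^{-1/4}\big)\le\alpha,$$
*whereas every pooling rule $T$ satisfies*
$$\sup_{P\in\mathcal P}P\big(|T-c^*|\ge a_3\,n^{-1/3}m^{-1/4}\big)\ge\tfrac13 .$$

The two bounds match with no logarithmic gap. The rate lies between $n^{-1/3}$, the best available to monotone rules, and $(mn)^{-1/3}$, obtained by merging the patient records.

One might hope to do better by publishing a few more numbers, such as the misclassification error or several weighted MCIDs. To examine this, let trial $j$ release a message $M_j\in\{1,\dots,2^b\}$. The message may be any function of that trial's own data, and the function may differ between trials.

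**Theorem 3.** *There is a constant $a_4>0$ such that, for all sufficiently large $n$, all positive integers $b,m$ with $bm\le n$, all such messages and every estimator $T(M_1,\dots,M_m)$,*
$$\sup_{P\in\mathcal P}P\big(|T-c^*|\ge a_4\,n^{-1/3}(bm)^{-1/4}\big)\ge\tfrac13 .$$

**Corollary 1.** *Let $m\le n^\gamma$ with $\gamma<2/3$. The upper bound in Theorem 2 remains true when each report is rounded to the nearest multiple of $1/n$. No messages of $O(\log n)$ bits can improve this rate by more than a factor of order $(\log n)^{1/4}$.*

The exponent $1/4$ also occurs in the communication-constrained estimation of an entire function of smoothness one (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020). There the messages are designed for the purpose. Here the exponent is attained by the estimate that each trial would publish anyway. The proof of Theorem 3 uses the idea of Barnes et al. (2020) that $b$ bits carry total Fisher information $O(b)$ when the score is sub-Gaussian.

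## 5 Closing remarks

This paper determines the minimax rate for recovering the MCID from published estimates, under Assumptions A and B and for $m\le n^\gamma$ with $\gamma<2/3$. In the upper bound, the restriction on $m$ comes from the Brownian approximation, and we do not claim that it is sharp. Unequal trial sizes, heterogeneous populations and personalized MCIDs are not covered. The estimator $\tilde c$ uses the constant $K$, and its computation and finite-sample performance are not studied here.

## Appendix A: technical proofs

The constant $C$ may change from line to line, and depends only on the fixed constants of the statement being proved. Write $\langle t\rangle=1+|t|$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The DKW inequality states that an empirical distribution function based on $N$ observations satisfies $P(\sqrt N\sup|F_N-F|>z)\le2e^{-2z^2}$ (Massart, 1990).

**Proof of Lemma 1.** Let $\phi\in\Phi$ with $|c_\phi|\le R$, and put $V=W+\phi$. Let $H_+(x)=V(x)-\min_{t\ge x}V(t)$, with the minimum attained at $\tau_+(x)$. Define $H_-(x)$ and $\tau_-(x)$ on $t\le x$ in the same way.

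For $x\ge c_\phi$ and $u\ge r$, we have $\phi(x+u)-\phi(x)\ge(r^2+ru)/(4L)$. Brownian motion meets the line $-\alpha-\beta u$ with probability $e^{-2\alpha\beta}$. Since $\tau_+$ is nondecreasing, for all $x$,
$$P\{\tau_+(x)>\max(x,c_\phi)+r\}\le e^{-r^3/(8L^2)}.\tag{5}$$
The mirror bound holds for $\tau_-$. In particular, (5) bounds each tail of $G_\phi$ about $c_\phi$.

*Step 1: survival probabilities.* For $0<\delta\le1$, put $B_\delta(t)=\delta^{-1}P\{H_+(t)<\delta\}$. We claim that, for $h\ge0$,
$$e^{-C\langle t\rangle^3}\le B_\delta(t)\le C\langle t\rangle e^{-t_-^3/C},\qquad 0\le\log\frac{B_\delta(t+h)}{B_\delta(t)}\le C\langle t\rangle^3h.\tag{6}$$

Brownian motion with drift $\beta\ge0$ stays above $-\delta$ for unit time with probability at most $(1+2\beta)\delta$. Hence $B_\delta(t)\le C\langle t\rangle$. If $t\le c_\phi-1$, apply Girsanov's formula on $[t,c_\phi]$. For a path $w$ starting at zero and staying above $-\delta$,
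$$\int_t^{c_\phi}\phi'\,dw=-\int_t^{c_\phi}\phi''w\le|\phi'(t)|.$$
Thus $B_\delta(t)\le\exp\{|\phi'(t)|-\frac12\int_t^{c_\phi}\phi'^2\}$, which completes the upper bound.

For the lower bound, choose $T=C\langle t\rangle$ with $\phi'\ge-T$ on $[t,\infty)$ and $\phi'\ge1$ on $[t+T,\infty)$. By reflection and Girsanov's formula, Brownian motion with drift $-T$ stays above $-\delta$ until time $T$ and ends in $[1,2]$ with probability at least $C^{-1}\delta T^{-3/2}e^{-2T-T^3/2}$. With drift one it then survives forever with probability at least $1-e^{-2}$.

Finally, let $b(\lambda)$ be the value of $\log B_\delta(t)$ when $\phi'$ is replaced by $\phi'+\lambda$. The survival event is convex in $(W,\lambda)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $b$ is concave by finite-dimensional approximation. Comparing drifts gives
$$b(0)\le\log B_\delta(t+h)\le b(Lh)\le b(0)+Lh\{b(0)-b(-1)\}.$$
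The first part of (6), used with $R+L$ in place of $R$, now gives the second.

*Step 2: one-sided minima.* By (6), $B_\delta$ converges locally uniformly along a sequence $\delta\downarrow0$ to a function $B$ that also satisfies (6). Let $T_y$ be the first time after $x$ at which $V=V(x)-y$, and let $g_+(y,\cdot)$ be its defective density. For a continuous compactly supported $\chi$, the strong Markov property gives
$$\sum_{k\ge0}E\{\chi(T_{k\delta},k\delta);\ k\delta\le H_+(x)<(k+1)\delta\}=\delta\sum_{k\ge0}E\{\chi(T_{k\delta},k\delta)B_\delta(T_{k\delta})\}.$$
The map $y\mapsto T_y$ is left-continuous, and $T_{H_+(x)}=\tau_+(x)$. Letting $\delta\downarrow0$ shows that $(\tau_+(x),H_+(x))$ has density $g_+(y,t)B(t)$ at $(t,y)$. This identifies $B$, so the limit does not depend on the sequence.

By time reversal, the independent pair $(\tau_-(x),H_-(x))$ has density $g_-(y,s)A(s)$, where $A(-\,\cdot)$ satisfies (6). Since $T_y\le\tau_+(x)$ whenever $T_y$ is finite, (5) and (6) also show that
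$$H_+(x)\text{ and }H_-(x)\text{ have densities bounded by }C\langle x\rangle.\tag{7}$$

Let $g(y,u)=y(2\pi u^3)^{-1/2}e^{-y^2/(2u)}$. We use two standard path decompositions (Revuz and Yor, 1999, Chapters XI and XII).

- Brownian motion from $y$ first reaches zero at a time with density $g(y,\cdot)$. Given that time, its path is a three-dimensional Bessel bridge.
- The height at $x$ of a Brownian excursion $\mathbf e$ on $[s,t]$ has density $\{8\pi(t-s)^3\}^{1/2}g(y,x-s)g(y,t-x)$. Given that height, the two pieces are independent Bessel bridges.

Applying Girsanov's formula on each side of $x$ therefore yields
$$\int_0^\infty g_-(y,s)g_+(y,t)\,dy=\frac{\kappa(s,t)}{\{8\pi(t-s)^3\}^{1/2}},\qquad \kappa(s,t)=E\exp\Big(\int_s^t\phi'\,d\mathbf e-\frac12\int_s^t\phi'^2\Big).\tag{8}$$
Set $J_\phi(s,t)=(8\pi)^{-1/2}A(s)B(t)\kappa(s,t)$ for $s\le t$, with $\kappa(s,s)=1$, and extend it symmetrically.

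*Step 3: the identity.* Take $\phi=\phi_\lambda=\phi_0+\lambda\psi$ for $0\le\lambda\le1$, and let $Z_\lambda=H_-(x)-H_+(x)$. Then $G_{\phi_\lambda}(x)=P(Z_\lambda>0)$. Almost surely $Z_\lambda$ is Lipschitz in $\lambda$, with derivative $\psi(\tau_+)-\psi(\tau_-)$ almost everywhere. For a smooth distribution function $F$ with compactly supported density, it follows that
$$EF(Z_1)-EF(Z_0)=\int_0^1\!\!\int F'(z)k_\lambda(z)\,dz\,d\lambda,$$
where
$$k_\lambda(z)=\iiint\{\psi(t)-\psi(s)\}A(s)g_-(y+z,s)g_+(y,t)B(t)\,ds\,dt\,dy .$$
By (5) and (7), $k_\lambda$ is a difference of two convolutions, each of an integrable function with a bounded one. It is therefore continuous, and bounded uniformly in $\lambda$. Let $F'$ concentrate at zero and use (8). This proves (1) with $J=\int_0^1J_{\phi_\lambda}\,d\lambda$.

*Step 4: the kernel bounds.* Put $\ell=t-s$. We have $\int\phi'\,d\mathbf e=-\int\phi''\mathbf e\le0$ and $\int_s^t\phi'^2\ge\ell^3/(12L^2)$. Hence $\kappa\le e^{-\ell^3/C}$, and Jensen's inequality gives $\kappa\ge e^{-C\varrho^3}$. Since $|s|+|t|=\ell+2s_++2t_-$, the first part of (2) follows from (6).

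For the gradient, let $\mathbf e$ now be an excursion on $[0,1]$. Put $\Lambda(\beta)=\log E\exp\int_0^1\beta\,d\mathbf e$ for Lipschitz $\beta$. The excursion solves $d\mathbf e=dw+\{1/\mathbf e-\mathbf e/(1-r)\}\,dr$ for a Brownian motion $w$. With $U=\int_0^1\mathbf e(r)(1-r)^{-1}dr$, we have $\int_0^1\mathbf e^{-1}=U-w(1)$. Therefore
$$\Big|\int\beta\,d\mathbf e\Big|\le\Big|\int\beta\,dw\Big|+\|\beta\|_\infty\{2U+|w(1)|\}.$$
The variable $U$ is sub-Gaussian, because $\mathbf e(r)$ has sub-Gaussian norm at most $C(1-r)^{1/2}$. So $|\Lambda(\beta)|\le C(1+\|\beta\|_\infty)^2$. Being convex, $\Lambda$ is then $C(1+z)$-Lipschitz in the supremum norm on the ball of radius $z$.

By scaling,
$$\log\kappa(s,t)=-\frac12\int_s^t\phi'^2+\Lambda(\beta_{s,t}),\qquad \beta_{s,t}(r)=\ell^{1/2}\{\phi'(s+r\ell)-\phi'(s)\}.$$
Here $\|\beta_{s,t}\|_\infty\le L\ell^{3/2}$, and $(s,t)\mapsto\beta_{s,t}$ has local Lipschitz constant $C\ell^{1/2}$. Thus $|\nabla\log\kappa|\le C\varrho^2$. Together with (6), this gives (2) for each $J_{\phi_\lambda}$, and hence for $J$. $\square$

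Applying Lemma 1 to $\phi$ and $\phi(\cdot+h)$, for which $|\psi'|\le Lh$, also gives
$$G_\phi(I)\le C|I|\quad\text{for every interval }I.\tag{9}$$

**Proof of Lemma 2.** Since $|c_1|\le R$, we may assume that $\epsilon$ is small. Put $M(T)=\sup_{|x|\le T}|\psi'(x)|$. Note that $\psi'$ is $L$-Lipschitz and $|\psi'(x)|\le C\langle x\rangle$. We first bound $\mathcal E$, and then use the standard method of freezing coefficients.

*Step 1: the energy.* By (3) and (4), $\mathcal E\le C\epsilon^2$. For $T\ge2$, let $\bar\psi_T$ be the mean of $\psi$ on $[-T,T]$. The lower bound in (2) gives
$$\|\psi-\bar\psi_T\|_{L^2[-T,T]}\le e^{CT^3}\mathcal E^{1/2}.\tag{10}$$
For $|x|\le T-1$ and $0<h\le1$,
$$\psi'(x)=\frac3{2h^3}\int_{-h}^hy\{\psi(x+y)-\bar\psi_T\}\,dy+O(h).$$
Taking $h=\epsilon^{2/5}$ and using the Cauchy–Schwarz inequality gives $M(T-1)\le e^{CT^3}\epsilon^{2/5}$. Substituting this into (3),
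$$\mathcal E\le C\epsilon^2\{e^{CT^3}\epsilon^{2/5}+e^{-T^3/C}\}.$$
Let $T^3$ be a small multiple of $\log(1/\epsilon)$. For a constant $\nu\in(0,1)$, we obtain
$$\mathcal E^{1/2}\le C\epsilon^{1+2\nu}.\tag{11}$$

*Step 2: a local equation.* Fix $k\ge1$. In this step and the next, constants may depend on $k$, and $M=M(k+3)$. Subtract a constant so that $\bar\psi_{k+3}=0$. Let $v=\chi\psi$, where $\chi$ is smooth, equals one on $[-k-2,k+2]$ and vanishes outside $[-k-3,k+3]$. Define
$$\mathcal Lv(s)=\int\frac{v(s+h)-v(s)}{|h|^{3/2}}\,dh .$$
Then $v$, $v'$ and $\mathcal Lv$ are bounded by $CM$, and $\|v\|_2\le C\mathcal E^{1/2}$ by (10).

By (1) and the symmetry of $J$,
$$D'(s)=\int J(s,t)\,\frac{\psi(t)-\psi(s)}{|t-s|^{3/2}}\,dt .$$
For $|s|\le k+1$, the difference $D'(s)-J(s,s)\mathcal Lv(s)$ therefore equals
$$\int_{|h|\le1}\{J(s,s+h)-J(s,s)\}\frac{\psi(s+h)-\psi(s)}{|h|^{3/2}}\,dh-J(s,s)\int_{|h|>1}\frac{v(s+h)-v(s)}{|h|^{3/2}}\,dh+\int_{|t-s|>1}J(s,t)\frac{\psi(t)-\psi(s)}{|t-s|^{3/2}}\,dt .$$
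We bound the supremum and the Lipschitz constant of each term on $|s|\le k+1$.

In the first term, the two differences are bounded by $C|h|$ and $M|h|$. Their Lipschitz constants in $s$ are $C$ and $2M$. Both quantities are thus at most $CM\int_{-1}^1|h|^{-1/2}dh\le CM$. For the second term, the bound $CM$ is immediate.

For the third term, (2) gives the bound $CM+C\sup_{|s|\le k+1}\int\langle t\rangle^3J(s,t)|\psi(t)|\,dt$. The gradient bound in (2) shows that $J(s,t)\le CJ(s',t)$ when $|s'-s|\le\langle t\rangle^{-3}$. Averaging over such $s'$, the last integral is at most
$$C\int_{|s'|\le k+2}\int\langle t\rangle^6J(s',t)\{|\psi(t)-\psi(s')|+M\}\,dt\,ds'\le C(\mathcal E^{1/2}+M),$$
by the Cauchy–Schwarz inequality and (2).

We conclude that, on $[-k-1,k+1]$,
$$\mathcal Lv=qD'+F.\tag{12}$$
Here $q(s)=1/J(s,s)$ has supremum and Lipschitz constant at most $C$, and those of $F$ are at most $C(M+\mathcal E^{1/2})$.

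*Step 3: inversion.* The operator $\mathcal L$ is the Fourier multiplier $-(8\pi|\xi|)^{1/2}$. Choose a Schwartz function $\rho$ whose Fourier transform is compactly supported and equals one near zero, and put $\rho_h=h^{-1}\rho(\cdot/h)$. There is a Schwartz function $u$ with $\int u=0$ and $\mathcal Lu=(\rho_1-\rho_2)'$. With $u_h=h^{-3/2}u(\cdot/h)$,
$$v'*(\rho_h-\rho_{2h})=u_h*\mathcal Lv .$$

Evaluate the right side at $|x|\le k$, for $\epsilon\le h\le1$. The region $|s-x|>1$ contributes at most $ChM$. On $|s-x|\le1$ use (12). Since $\int u=0$, the term $F$ contributes at most $Ch^{1/2}(M+\mathcal E^{1/2})$.

For the term $qD'$, summing the second inequality of (4) over steps of length at most $\epsilon$ gives
$$|D(s)-D(x)|\le C\epsilon^{3/2}(|s-x|+\epsilon)\{\omega(x)+\log(1+|s-x|/\epsilon)\}.$$
The derivative of $s\mapsto u_h(x-s)q(s)$ is at most $Ch^{-5/2}(1+|s-x|/h)^{-4}$ in absolute value, and $|u_h(\pm1)|\le Ch$. Integration by parts therefore yields
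$$|v'*(\rho_h-\rho_{2h})(x)|\le C\epsilon^{3/2}h^{-1/2}\{\omega(x)+\log(h/\epsilon)\}+Ch^{1/2}(M+\mathcal E^{1/2}).$$

Choose $r\in(\epsilon^\nu/2,\epsilon^\nu]$ of the form $2^i\epsilon$, and sum over $h=\epsilon,2\epsilon,\dots,r/2$. Since $v'$ is $C$-Lipschitz, $|v'-v'*\rho_\epsilon|\le C\epsilon$. By (11), $|v'*\rho_r|\le Cr^{-3/2}\|v\|_2\le C\epsilon$. Hence
$$|\psi'(x)|\le C_k\{\epsilon\,\omega(x)+\epsilon^{\nu/2}M(k+3)\},\qquad |x|\le k.\tag{13}$$

*Step 4: conclusion.* Apply (13) with $k=4,7,10,\dots$, a total of $\lceil2/\nu\rceil$ times, and bound the last value of $M$ by a constant. This gives $M(4)\le C\epsilon\log(e/\epsilon)$. Now apply (13) with $k=1$ and $x=0$:
$$|c_1|/L\le|\phi_1'(0)|=|\psi'(0)|\le C\epsilon\log(e+|c_1|/\epsilon).$$
Therefore $|c_1|/\epsilon$ is bounded. $\square$

**Proof of Lemma 3.** Let $0<w\le1-c^*$, and condition on the number $N$ of patients in $[c^*,c^*+2w]$. For $w\le u\le2w$ with $c^*+u\le1$, the conditional mean of $S(c^*+u)-S(c^*)$ is at least $Nw/C$. Apply the DKW inequality to the variable $X+2I(Y=-1)$. It shows that one of these differences is nonpositive with probability at most
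$$CE\,e^{-Nw^2/C}\le Ce^{-nw^3/C}.$$
Summing over $w=2^irn^{-1/3}$, and arguing likewise on the left, proves the tail bound for $r\ge1$. For $r<1$ it is trivial.

The second bound uses strong approximation, as is customary in isotonic regression (Durot, 2002). Let $F_\pm(x)=P(X\le x,Y=\pm1)$. The variable $U$ equal to $F_+(X)$ when $Y=1$, and to $1-F_-(X)$ otherwise, is uniform. By Komlós et al. (1975), the sample can be coupled with a Brownian motion $\mathbb W$ so that, with probability at least $1-C/n$,
$$\sup_u\big|\#\{i:U_i\le u\}-nu-\sqrt n\{\mathbb W(u)-u\mathbb W(1)\}\big|\le C\log n .$$
On this event, up to a term constant in $x$ and an error $O(\log n)$,
$$S(x)=\{n-\sqrt n\,\mathbb W(1)\}\int_{c^*}^x\mu f+\sqrt n\{\mathbb W(F_+(x))+\mathbb W(1-F_-(x))\}.$$
The process in the last braces has independent Gaussian increments with variance rate $f$.

Put $V_n(t)=\{S(c^*+tn^{-1/3})-S(c^*)\}/\{n^{1/3}f(c^*)^{1/2}\}$ and $T=\log n$. The last process contributes
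$$\int_0^t\{f(c^*+sn^{-1/3})/f(c^*)\}^{1/2}\,dW(s)$$
to $V_n(t)$, for a two-sided Brownian motion $W$. By Assumption A, the integrand is $1+O(Tn^{-1/3})$ on $[-T,T]$, and the drift differs from $\phi_0$ by $O(T^3n^{-1/3})$ there. With $V=W+\phi_0$, Gaussian maximal inequalities give
$$P\Big(\sup_{|t|\le T}|V_n(t)-V(t)|>\eta\Big)\le C/n,\qquad \eta=Cn^{-1/3}\log^3n.\tag{14}$$

Both minimizers lie in $[-T,T]$ except with probability $C/n$. So we may assume that $I$ has endpoints $x\le x'$ in $[-T,T]$. Outside the exceptional events, $V$ is within $2\eta$ of its minimum at both minimizers. If one is in $I$ and the other is to its left, then
$$\big|H_-(x)-\{V(x)-\min_{[x,x']}V\}\big|\le2\eta,\qquad H_+(x')\le\operatorname{osc}_{[x,x']}V+2\eta,$$
where osc denotes supremum minus infimum. The variables $H_-(x)$ and $H_+(x')$ and the increments on $[x,x']$ are independent. Also $E\operatorname{osc}_{[x,x']}V\le CT|I|^{1/2}$ when $|I|\le1$. By (7), the displayed event has probability at most $CT^3\eta\{\min(|I|,1)^{1/2}+\eta\}$. The case in which the other minimizer is to the right is symmetric. $\square$

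**Proof of Theorem 2.**

*Step 1: the upper bound.* The construction is translation equivariant, so center the rescaled reports at $n^{1/3}c^*$. Then $c_{\phi_0}=0$. We show that $Q(\phi_0)$ is bounded in probability, uniformly in $P$, $n$ and $m\le n^\gamma$. Write
$$\hat G-G_{\phi_0}=(G^{(n)}-G_{\phi_0})+(\hat G-G^{(n)}).$$

Since $\gamma<2/3$, we have $\Delta\le C\epsilon^{2+\vartheta}$ for some $\vartheta>0$. By Lemma 3 and (5), for small $a_0$,
$$|G^{(n)}(x)-G_{\phi_0}(x)|\le C\min(\epsilon^{2+\vartheta},e^{-|x|^3/C})\le C\epsilon^2e^{-a_0|x|^3}.$$
By Lemma 3, the increments of this difference over intervals of length at most $\epsilon$ are at most $C\epsilon^{5/2}$.

For an interval $I$ with $G^{(n)}(I)=\pi$, let $\Omega(I)=\operatorname{osc}_I(\hat G-G^{(n)})$. Apply the DKW inequality given the number of reports in $I$, and Bernstein's inequality to that number. For $z\ge1$,
$$E\,\Omega(I)\le C(\pi/m)^{1/2},\qquad P\big[\Omega(I)>Cz\{(\pi/m)^{1/2}+1/m\}\big]\le Ce^{-z}.$$
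Use the first bound on $[i,\infty)$ and $(-\infty,-i]$, $i\ge0$. The contribution of $\hat G-G^{(n)}$ to the first supremum in $Q$ then has mean at most $C\sum_ie^{a_0(i+1)^3-i^3/C}$, which is finite for small $a_0$.

Use the second bound on $[(i-2)\epsilon,(i+2)\epsilon]$, $i\in\mathbb Z$, with $z=z_0\log(e+|i|)$. These intervals have $\pi\le C\epsilon$ by (9) and Lemma 3. The contribution to the second supremum therefore exceeds $Cz_0$ with probability at most $C\sum_i(e+|i|)^{-z_0}$.

Thus there is a constant $R$ such that $Q(\phi_0)\le R-1$ with probability at least $1-\alpha$. On this event, every admissible $\hat\phi$ has $Q(\hat\phi)\le R$. If $Q(\phi)\le R$, then (5) and the first term of $Q$ place every median of $\hat G$ within a constant distance of $c_\phi$. Hence $|c_{\hat\phi}|\le C$. The triangle inequality now gives (4) for $\phi_1=\hat\phi$, with $a=a_0/4$ and a larger $R$. Lemma 2 yields $|c_{\hat\phi}|\le C\epsilon$, as required.

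*Step 2: two distributions.* Write $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over independent trials and is at most the chi-square divergence. If $d^2\le1/9$, every test between $P$ and $P'$ errs with probability at least $1/3$ under one of them.

Fix a $1$-Lipschitz function $\zeta$ vanishing outside $(-1,1)$, with $\int\zeta=0$ and $\zeta(0)>0$. Let $f=1$, $w=\epsilon n^{-1/3}$ and $0<\theta\le1/2$, and define $P_0,P_1\in\mathcal P$ by
$$\mu_0(x)=x-\tfrac12,\qquad \mu_1(x)=\mu_0(x)+\theta w\,\zeta\{(x-\tfrac12)/w\}.$$
Their MCIDs differ by at least $\theta w\zeta(0)/2$.

Let $[l,r)=[\frac12-w,\frac12+w)$, and let $N$ count the patients in it. Let $\mathcal O$ consist of all the data of one trial except the exact measurements of these $N$ patients. Since $\int\zeta=0$, $\mathcal O$ has the same law under $P_0$ and $P_1$.

Given $\mathcal O$, the likelihood ratio $\mathcal R$ is a product of $N$ independent factors. Each has mean one under $P_0$ and is within $2\theta w$ of one. Suppose $N\le4nw$. Since $nw^3=\epsilon^3\le1$, Burkholder's inequality gives
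$$E_0\{(\mathcal R-1)^4\mid\mathcal O\}\le C\theta^4\epsilon^6 .$$

*Step 3: the information in one report.* Let $\mathcal A$ be the event that $S$ has a minimizer in $(l,r)$, and put $q=P_0(\mathcal A\mid\mathcal O)$. Outside $\mathcal A$, the report is a function of $\mathcal O$. If $q\le1/2$, the conditional chi-square divergence between the laws of $\hat c$ is therefore at most
$$E_0\{(\mathcal R-1)^2;\mathcal A\mid\mathcal O\}+\frac{[E_0\{\mathcal R-1;\mathcal A\mid\mathcal O\}]^2}{1-q}\le C\theta^2\epsilon^3q^{1/2}.$$
If $q>1/2$, the same final bound follows by using $E_0\{(\mathcal R-1)^2\mid\mathcal O\}$ instead.

Put $\sigma=(nw)^{1/2}=n^{1/3}\epsilon^{1/2}$ and
$$H=\max\{S(l)-\min_{c\le l}S(c),\ S(r)-\min_{c\ge r}S(c)\},\qquad Z=\operatorname{osc}_{[l,r]}S .$$
The event $\mathcal A$ implies $H\le Z$, so
$$q\le(1+H/\sigma)^{-6}E_0\{(1+Z/\sigma)^6\mid\mathcal O\}.$$
Given $N$, the patients inside and outside $[l,r)$ are independent. The DKW inequality gives $E_0\{(1+Z/\sigma)^6\mid N\}\le C$ for $N\le4nw$. Hence
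$$E_0(q^{1/2};\,N\le4nw)\le CE_0(1+H/\sigma)^{-3}.$$

By (14), (5) and (7), applied to the independent variables $H_-(-\epsilon)$ and $H_+(\epsilon)$, we have for $z\ge1$
$$P_0(H\le z\sigma)\le C(z\epsilon^{1/2}+\eta)^2+C/n\le Cz^2\epsilon .$$
Summing over dyadic $z$ gives $E_0(1+H/\sigma)^{-3}\le C\epsilon$. Also $P_0(N>4nw)\le e^{-nw/2}$, and $nw\ge n^{1/2}$. For the laws of the $m$ reports, therefore,
$$d^2\le m\{C\theta^2\epsilon^4+2e^{-nw/2}\}=C\theta^2+o(1).$$
Choosing $\theta$ small proves the lower bound. $\square$

**Proof of Theorem 3.** Now put $\epsilon=(bm)^{-1/4}$ and $w=\epsilon n^{-1/3}$. For $1\le k\le\lceil1/\epsilon\rceil$, let $t_k=2k\epsilon\le4$ and $x_k=\frac12+t_kn^{-1/3}$. Let $\chi$ equal one on $[-5,5]$, vanish outside $[-25,25]$, and be linear in between. With $\zeta$ and $\theta$ as above, define
$$g_0(x)=x-\tfrac12,\qquad g_k(x)=g_0(x)-t_kn^{-1/3}\chi\{n^{1/3}(x-\tfrac12)\},\qquad g_k^\dagger(x)=g_k(x)+\theta w\,\zeta\{(x-x_k)/w\}.$$
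Take $f=1$ and $\mu=\tanh g$. For large $n$ this defines $P_0,P_k,P_k^\dagger\in\mathcal P$. The MCIDs of $P_k$ and $P_k^\dagger$ differ by at least $\theta w\zeta(0)/2$.

Consider one trial with message $M$, and condition on its measurements. Suppose that the support of each bump, and of the rescaled $\chi$, contains at most twice its expected number of patients. Since $nw\ge n^{5/12}$, this fails with probability $o(1/n)$. Put $\tilde Y_i=Y_i-\tanh g_0(X_i)$ and
$$Z=n^{-1/3}\sum_i\chi\{n^{1/3}(X_i-\tfrac12)\}\tilde Y_i,\qquad \xi_k=(nw)^{-1/2}\sum_i\zeta\{(X_i-x_k)/w\}\tilde Y_i .$$
The bumps have disjoint supports. By Hoeffding's inequality, $Z$ and all unit projections of $\xi=(\xi_k)$ have sub-Gaussian norm at most $C$ under $P_0$.

With $s=\theta\epsilon^{3/2}$, the densities of $P_k$ and $P_k^\dagger$ relative to $P_0$ are proportional to $e^{-t_kZ}$ and $e^{-t_kZ+s\xi_k}$. Reveal $\lfloor Z\rfloor$ together with $M$, and consider the cells $\mathcal A=\{M=y,\lfloor Z\rfloor=z\}$. Both normalizing constants are at least one by Jensen's inequality. Normalization thus projects the square-root densities onto the unit ball, which cannot increase their distance. The squared distance between the two laws of the cell is consequently at most
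$$\sum_{\mathcal A}\frac{[E_0\{e^{-t_kZ}(e^{s\xi_k}-1);\mathcal A\}]^2}{E_0(e^{-t_kZ};\mathcal A)}\le Cs^4+Cs^2\sum_{\mathcal A}P_0(\mathcal A)\,e^{4|z|}\,v_k(\mathcal A)^2,$$
where $v_k(\mathcal A)=E_0\{\xi_ke^{-t_k(Z-z)}\mid\mathcal A\}$. Here we used $|e^{s\xi_k}-1-s\xi_k|\le s^2\xi_k^2e^{|\xi_k|}$ and the Cauchy–Schwarz inequality.

Expand the exponential in $v_k$. Since $0\le Z-z<1$ on $\mathcal A$ and $t_k\le4$,
$$\Big\{\sum_kv_k(\mathcal A)^2\Big\}^{1/2}\le\sum_{i\ge0}\frac{4^i}{i!}\big\|E_0\{\xi(Z-z)^i\mid\mathcal A\}\big\|\le e^4\sup_{\|u\|=1}E_0(|u^T\xi|\mid\mathcal A)\le C\Big\{\log\frac e{P_0(\mathcal A)}\Big\}^{1/2}.$$
Let $\pi_z=P_0(\lfloor Z\rfloor=z)\le Ce^{-z^2/C}$. There are at most $2^b$ cells for each $z$, so concavity gives
$$\sum_{\mathcal A}P_0(\mathcal A)e^{4|z|}\log\frac e{P_0(\mathcal A)}\le\sum_z\pi_ze^{4|z|}\log\frac{e\,2^b}{\pi_z}\le Cb .$$

Average over the measurements and over $k$, and sum over the trials. For some $k$, the laws of $(M_1,\dots,M_m)$ under $P_k$ and $P_k^\dagger$ satisfy
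$$d^2\le Cm(\theta^2b\epsilon^4+\theta^4\epsilon^6)+o(1)\le C\theta^2+o(1).$$
Choosing $\theta$ small completes the proof. $\square$

**Proof of Corollary 1.** Rounding moves a rescaled report by at most $n^{-2/3}$. By (9) and Lemma 3, it changes the probability of any interval by at most $C\Delta^2$. Hence Lemma 3 holds for the rounded reports, and the upper bound in Theorem 2 used their law only through that lemma. The second assertion is Theorem 3 with $b=O(\log n)$. $\square$

## Appendix B: a counterexample for monotone rules

We prove Theorem 1. Let $f=1$, fix a small $\delta\in(0,1/10]$, and put $c_n=\frac12+\delta n^{-1/3}$. Define $P_0,P_1\in\mathcal P$ by
$$\mu_0(x)=x-\tfrac12,\qquad \mu_1(x)=x-c_n+\tfrac12|x-c_n| .$$
The MCID of $P_1$ exceeds that of $P_0$ by $\delta n^{-1/3}$. We show that, nevertheless, for large $n$,
$$P_1(\hat c\le x)\ge P_0(\hat c\le x)\quad\text{for every }x.\tag{15}$$

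In the variable $t=n^{1/3}(x-\frac12)$, the two drifts differ, up to a constant, by
$$\psi(t)=\tfrac14(t-\delta)|t-\delta|-\delta(t-\delta).$$
Its local extrema are $\pm\delta^2$, while $\psi(6\delta)=-\psi(-4\delta)=5\delta^2/4$. Thus $s<t$ and $\psi(s)>\psi(t)$ can hold together only when both points lie in $\mathcal W=[-4\delta,6\delta]$.

First let the rescaled $x$ lie in $\mathcal W$. Apply (1) to the drifts $t^2/2$ and $t^2/2+\psi(t)$. Since $\psi'\ge-\delta$, the negative part of the integral is at most
$$C\delta\iint_{\mathcal W^2}|t-s|^{-1/2}\,ds\,dt\le C\delta^{5/2}.$$
The region $s\in[-2,-1]$, $t\in[1,2]$ contributes at least $1/C$, uniformly in $\delta$. For small $\delta$, the difference of the Brownian distribution functions is therefore bounded away from zero on $\mathcal W$. By (5), the continuation of the drifts outside the rescaled unit interval has a vanishing effect. Lemma 3 now gives (15) for these $x$ and large $n$.

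For the remaining $x$ we use an exact coupling. Choose primitives $\Psi_i$ of $\mu_i$ with $\Psi_0(x)=\Psi_1(x)$. Then $\Psi_1\le\Psi_0$ on $[0,x]$, and $\Psi_1\ge\Psi_0$ on $[x,1]$. Draw $n$ uniform points on $\mathbb R/\mathbb Z$, and let $N$ be a right-continuous counting function of their periodic lift to $\mathbb R$.

The curves $y_i^\pm(c)=\{\Psi_i(c)\pm c\}/2$ start at a common point and have slopes $p_i$ and $p_i-1$. Together they sweep an interval of length one, which almost surely contains one copy of each point. Record the patient $(c,\pm1)$ when that copy equals $y_i^\pm(c)$. This produces a sample from $P_i$. Up to a term constant in $c$, its criterion is
$$S_i(c)=N(y_i^+(c)-)+N(y_i^-(c)).$$
This expression is nondecreasing in $\Psi_i(c)$. Hence $S_1\le S_0$ on $[0,x]$, and $S_1\ge S_0$ on $(x,1]$. The event $\hat c\le x$ means that $\min_{[0,x]}S<\min_{(x,1]}S$, so (15) follows.

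By (15) and independence, every monotone rule $T$ is stochastically smaller under $P_1$ than under $P_0$, for every $m$. At the midpoint $\bar c$ of the two MCIDs,
$$P_1(T\le\bar c)+P_0(T>\bar c)\ge1 .$$
Theorem 1 follows with $a_1=\delta/2$. $\square$
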